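# Estimating Transferability without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Success on a source domain carries over to a target domain when classifiers have comparable excess risks on the two. Zhang, Zhao, Yu and Poupart (2021) quantified this with *transfer measures*. Their main theorem bounds the true transfer measure by its empirical value, the Rademacher complexities of both domains, and confidence terms. Its proof rests on two-sided uniform convergence on each domain. We give a shorter proof that fixes a single classifier and studies the bias of its empirical excess risk. Apart from McDiarmid's inequality, it only uses that an expected supremum is at least the supremum of the expectations. The resulting bound is also stronger: the target complexity disappears, and the coefficient of the source complexity drops from 4 to the optimal value 2. We also give a short proof of the other theorem in that paper, the optimization guarantee, with a better constant.

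## 1 Introduction

Models are often deployed on data whose distribution differs from that of the training set. To judge the risk of doing so, one needs a measure of the difference between two domains that can be bounded from finitely many samples.

One line of work compares input distributions through the disagreements between classifiers [3, 9]. Another, begun by Zhang et al. [13], compares *excess risks* and so takes the labels into account. The resulting transfer measures control the target error, and they have since been used to explain gradient and Hessian alignment [4, 6].

The main statistical result on transfer measures is [13, Theorem 10], which says that the empirical measure is unlikely to fall far below the true one. Its proof has three stages:

1. A reduction lemma bounds the estimation error by the largest deviation between true and empirical errors on each domain.
2. The Rademacher uniform convergence theorem [11, Theorem 3.3], itself proved by McDiarmid's inequality and ghost-sample symmetrization, is invoked and then rerun for the opposite tail.
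3. The four resulting tail events are combined.

This controls every classifier, in both directions, on both domains. The conclusion asks for much less, which raises a question:

> *How much of the sample's behavior must be controlled to bound a transfer measure from above?*

We show that two scalar tail bounds are enough. A nearly worst classifier for the *true* measure does not depend on the data, so it can be fixed in advance. The only data-dependent choice left is the empirical optimum that is subtracted to form an excess risk. That optimum is biased downward. On the target the bias works in our favor. On the source we bound it in one line, by reading the Rademacher signs as a train/test split. The argument needs no reduction lemma, no uniform deviation bound and no ghost sample.

## 2 What is to be Proved?

**Settings and Notation.** A domain $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y$. We fix a nonempty set $\Gamma$ of classifiers, which does not depend on the samples, and a loss $\ell$. The error, optimal error and excess risk are

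$$
\epsilon_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x),y),\qquad
\epsilon^*_{\mathcal D}=\inf_{h\in\Gamma}\epsilon_{\mathcal D}(h),\qquad
\mathrm{exc}_{\mathcal D}(h)=\epsilon_{\mathcal D}(h)-\epsilon^*_{\mathcal D}.
$$

Except in §4, $\ell$ takes values in $[0,1]$, which covers the 0-1 loss with any number of classes. We make the usual convention that suprema and infima over $\Gamma$ are measurable.

We write $\widehat{\mathcal D}$ for the empirical distribution of an i.i.d. sample $(x_i,y_i)_{i=1}^n$ from $\mathcal D$, and put $\ell_i(h)=\ell(h(x_i),y_i)$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. The Rademacher complexity [2] of the loss class is

$$
\mathfrak R_n^{\mathcal D}=\mathbb E\sup_{h\in\Gamma}\frac1n\sum_{i=1}^n\sigma_i\ell_i(h)\;\ge 0 .
$$

**Definition 1 (transfer measures [13]).** For a source $\mathcal S$ and a target $\mathcal T$, the one-sided, symmetric and realizable transfer measures are

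$$
\begin{aligned}
\mathtt T_\Gamma(\mathcal S\|\mathcal T)&=\sup_{h\in\Gamma}\,\big[\mathrm{exc}_{\mathcal T}(h)-\mathrm{exc}_{\mathcal S}(h)\big],\\
\mathtt T_\Gamma(\mathcal S,\mathcal T)&=\max\{\mathtt T_\Gamma(\mathcal S\|\mathcal T),\ \mathtt T_\Gamma(\mathcal T\|\mathcal S)\},\\
\mathtt T^{\mathtt r}_\Gamma(\mathcal S,\mathcal T)&=\sup_{h\in\Gamma}\,|\epsilon_{\mathcal T}(h)-\epsilon_{\mathcal S}(h)|.
\end{aligned}
$$

Let $\widehat{\mathcal S}$ and $\widehat{\mathcal T}$ come from $m$ and $k$ samples, respectively. Theorem 10 of [13] states that for the 0-1 loss, with probability at least $1-\delta$,

$$
\mathtt T_\Gamma(\mathcal S\|\mathcal T)\le \mathtt T_\Gamma(\widehat{\mathcal S}\|\widehat{\mathcal T})
+4\mathfrak R_m^{\mathcal S}+4\mathfrak R_k^{\mathcal T}
+2\sqrt{\frac{\log(4/\delta)}{2m}}+2\sqrt{\frac{\log(4/\delta)}{2k}}. \tag{1}
$$

It adds that, for binary classifiers, the complexity of the loss class is half that of $\Gamma$. The original proof does not need the two samples to be independent of each other, and we will not assume this either.

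## 3 Estimating Transferability

In §3.1 we bound the bias of the empirical optimum, and in §3.2 we turn that bound into a confidence statement. The complete proofs are in Appendix A.

### 3.1 Bias of the empirical optimum

**Lemma 2 (bias of the empirical optimum).** *For any domain $\mathcal D$ and sample size $n$,*

$$
\epsilon^*_{\mathcal D}-2\mathfrak R_n^{\mathcal D}\;\le\;\mathbb E\,\epsilon^*_{\widehat{\mathcal D}}\;\le\;\epsilon^*_{\mathcal D}.
$$

To see why the left inequality holds, train on the points with sign $-1$ and test on those with sign $+1$. The Rademacher sum is the total test loss minus the total training loss. On average, the test loss is at least $\frac n2\epsilon^*_{\mathcal D}$ and the training loss is at most $\frac n2\mathbb E\,\epsilon^*_{\widehat{\mathcal D}}$.

### 3.2 Estimation of transfer measures

Fix $\delta\in(0,1)$ and write

$$
r_n=\sqrt{\frac{\log(2/\delta)}{2n}} .
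$$

**Theorem 3 (estimation error with source complexity only).** *With probability at least $1-\delta$,*

$$
\mathtt T_\Gamma(\mathcal S\|\mathcal T)\le \mathtt T_\Gamma(\widehat{\mathcal S}\|\widehat{\mathcal T})+2\mathfrak R_m^{\mathcal S}+2r_m+2r_k. \tag{2}
$$

*Moreover, for the 0-1 loss with labels and predictions in $\{-1,1\}$, any domain $\mathcal D$ satisfies*

$$
2\mathfrak R_n^{\mathcal D}=\mathfrak R_n(\Gamma):=\mathbb E\sup_{h\in\Gamma}\frac1n\sum_{i=1}^n\sigma_ih(x_i).
$$

Each term of (2) is at most the corresponding term of (1), so Theorem 3 contains [13, Theorem 10] in full. The coefficient of $\mathfrak R_m^{\mathcal S}$ cannot be reduced further (Example 6).

The appendix of [13] extends (1) to the other two measures in its Theorem 10′. We recover those bounds too, again with smaller error terms.

**Corollary 4 (symmetric and realizable measures).** *Each of the following holds with probability at least $1-\delta$:*

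$$
\begin{aligned}
\mathtt T_\Gamma(\mathcal S,\mathcal T)&\le \mathtt T_\Gamma(\widehat{\mathcal S},\widehat{\mathcal T})+2\max\{\mathfrak R_m^{\mathcal S},\mathfrak R_k^{\mathcal T}\}+2r_m+2r_k,\\
\mathtt T^{\mathtt r}_\Gamma(\mathcal S,\mathcal T)&\le \mathtt T^{\mathtt r}_\Gamma(\widehat{\mathcal S},\widehat{\mathcal T})+r_m+r_k.
\end{aligned}
$$

The realizable measure involves no optimal errors, and so its bound has no complexity term.

## 4 A Guarantee for Improving Transferability

We turn to the second theorem of [13], its Theorem 12, which concerns the training objective. Here $\ell$ is any nonnegative loss. Nonnegativity is used tacitly in [13], where surrogate losses dominate the 0-1 loss.

Let $g$ be a feature embedding, and let $\mathcal S_1^g,\dots,\mathcal S_N^g$ be the laws of $(g(x),y)$ under $N$ source domains. Abbreviate $\epsilon_i=\epsilon_{\mathcal S_i^g}$. Classifiers on features have the form $q(\theta,\cdot)$. The Lipschitz assumptions of [13] are that $q(\cdot,u)$ is $L_\theta$-Lipschitz for every feature $u$, and that

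$$
|\epsilon_i(h_1)-\epsilon_i(h_2)|\le L_\ell\,\mathbb E_{(u,y)\sim\mathcal S_i^g}\|h_1(u)-h_2(u)\|_2\qquad\text{for all } i,\ h_1,\ h_2 .
$$

**Theorem 5 (optimization guarantee).** *Under these assumptions, let $h=q(\theta,\cdot)$ and $\Gamma=\{q(\theta',\cdot):\|\theta'-\theta\|_2\le\rho\}$. Suppose that*

$$
\frac1N\sum_{i=1}^N\epsilon_i(h)+\max_i\epsilon_i(h')-\min_i\epsilon_i(h')\le\eta\qquad\text{for all }h'\in\Gamma. \tag{3}
$$

*Then for all mixtures $\mathcal T^g,\mathcal T_1^g,\mathcal T_2^g$ of $\mathcal S_1^g,\dots,\mathcal S_N^g$ and all $h'\in\Gamma$,*

$$
\mathtt T^{\mathtt r}_\Gamma(\mathcal T_1^g,\mathcal T_2^g)\le\eta,\qquad \epsilon_{\mathcal T^g}(h')\le\eta+L_\ell L_\theta\rho .
$$

In [13] the second bound is obtained for the sources themselves, and with $2\eta$ in place of $\eta$ for mixtures. Each source is a mixture, so Theorem 5 implies all three of the original conclusions.

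## 5 Related Work

**Transfer measures.** The definitions and the statements reproved here are due to Zhang et al. [13], and theirs are the only earlier proofs we know. Hemati et al. [6] and Chen et al. [4] bound the population measure by differences of derivatives of the risks, which is a separate question from estimation. Earlier discrepancies between domains were also estimated through uniform convergence [3, 9].

**Bias of sampled optima.** The right inequality in Lemma 2 is classical in stochastic programming. Mak, Morton and Wood [8] used it to build confidence bounds on the optimality gap of a fixed candidate, and our treatment of the target domain is their idea. Non-asymptotic bounds on optimal values appear in [5]. Applying McDiarmid's inequality directly to a plug-in distance is also an established route to upper confidence bounds. Hore and Barber [7] take it for a smoothed total variation distance.

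**Sample splitting.** The left inequality in Lemma 2 is a known consequence of symmetrization [2, 11]. Viewing random signs as a train/test split goes back at least to the maximal discrepancy of Bartlett, Boucheron and Lugosi [1], and it is the motivation given in [12, §26.1]. We use that view as the proof itself. Our contribution is to show that this bias bound, together with concentration for one classifier, replaces the whole uniform convergence argument.

## 6 Conclusions

The estimation theorem for transfer measures follows from one bias bound and two scalar tail bounds. This proof shows that only the complexity of the source domain matters, and it gives the optimal coefficient. Like the theorem it reproves, our bound is one-sided: a small empirical measure certifies transferability, while a large one may come from overfitting. The uniform convergence argument of [13] can also bound that opposite error, which ours does not address.

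## A Proofs

We use one outside result, which the original proof also needs.

**McDiarmid's inequality [10].** *Let $F$ be a function of $n$ independent random variables, and suppose that changing any one of them changes $F$ by at most $c/n$. Then for every $t>0$, each of the events $F-\mathbb EF\ge t$ and $F-\mathbb EF\le-t$ has probability at most $\exp(-2nt^2/c^2)$.*

With $t=c\,r_n$, this probability bound equals $\delta/2$.

**Proof of Lemma 2 (bias of the empirical optimum).** The right inequality is $\mathbb E\inf_h\epsilon_{\widehat{\mathcal D}}(h)\le\inf_h\mathbb E\,\epsilon_{\widehat{\mathcal D}}(h)$.

For the left one, let $I=\{i:\sigma_i=-1\}$. Then

$$
\begin{aligned}
n\,\mathfrak R_n^{\mathcal D}
=\mathbb E\sup_{h}\Big[\sum_{i\notin I}\ell_i(h)-\sum_{i\in I}\ell_i(h)\Big]
&\ge \mathbb E\Big[(n-|I|)\,\epsilon^*_{\mathcal D}-\inf_h\sum_{i\in I}\ell_i(h)\Big]\\
&\ge \frac n2\,\epsilon^*_{\mathcal D}-\frac n2\,\mathbb E\,\epsilon^*_{\widehat{\mathcal D}} .
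\end{aligned}
$$

In the first inequality we hold $I$ and its points fixed, move the expectation over the other points inside the supremum, and use $\epsilon_{\mathcal D}(h)\ge\epsilon^*_{\mathcal D}$. In the second we hold the sample fixed, move the expectation over $I$ inside the infimum, and use that each index lies in $I$ with probability $1/2$. ∎

**Proof of Theorem 3 (estimation error with source complexity only).** Fix $h\in\Gamma$. By Lemma 2,

$$
\mathbb E\,\mathrm{exc}_{\widehat{\mathcal T}}(h)\ge \mathrm{exc}_{\mathcal T}(h),\qquad
\mathbb E\,\mathrm{exc}_{\widehat{\mathcal S}}(h)\le \mathrm{exc}_{\mathcal S}(h)+2\mathfrak R_m^{\mathcal S}.
$$

Changing one of $n$ sample points moves every empirical error, and hence their infimum, by at most $1/n$. It therefore moves an empirical excess risk by at most $2/n$. By McDiarmid's inequality with $c=2$, each of

$$
\mathrm{exc}_{\widehat{\mathcal T}}(h)\ge \mathrm{exc}_{\mathcal T}(h)-2r_k,\qquad
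\mathrm{exc}_{\widehat{\mathcal S}}(h)\le \mathrm{exc}_{\mathcal S}(h)+2\mathfrak R_m^{\mathcal S}+2r_m
$$

fails with probability at most $\delta/2$. Subtracting, we have with probability at least $1-\delta$

$$
\mathtt T_\Gamma(\widehat{\mathcal S}\|\widehat{\mathcal T})\;\ge\;\mathrm{exc}_{\mathcal T}(h)-\mathrm{exc}_{\mathcal S}(h)-2\mathfrak R_m^{\mathcal S}-2r_m-2r_k. \tag{4}
$$

The right side is not random, and the left side does not involve $h$. Take a sequence of classifiers along which the right side increases to its supremum. The events (4) are then nested, so their intersection, which is the event (2), has probability at least $1-\delta$.

In the binary case, $2\sigma_i\ell_i(h)=\sigma_i+(-\sigma_iy_i)h(x_i)$. The first term has mean zero and does not involve $h$. Given the sample, the $-\sigma_iy_i$ are again independent uniform signs. Hence $2\mathfrak R_n^{\mathcal D}=\mathfrak R_n(\Gamma)$. ∎

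**Proof of Corollary 4 (symmetric and realizable measures).** Which of $\mathtt T_\Gamma(\mathcal S\|\mathcal T)$ and $\mathtt T_\Gamma(\mathcal T\|\mathcal S)$ is larger does not depend on the samples. Applying Theorem 3 to the larger one gives the first bound.

For the second, fix $h$ and assume by symmetry that $\epsilon_{\mathcal T}(h)\ge\epsilon_{\mathcal S}(h)$. By McDiarmid's inequality with $c=1$, with probability at least $1-\delta$ we have both $\epsilon_{\widehat{\mathcal T}}(h)\ge\epsilon_{\mathcal T}(h)-r_k$ and $\epsilon_{\widehat{\mathcal S}}(h)\le\epsilon_{\mathcal S}(h)+r_m$. On that event,

$$
\mathtt T^{\mathtt r}_\Gamma(\widehat{\mathcal S},\widehat{\mathcal T})\ge|\epsilon_{\mathcal T}(h)-\epsilon_{\mathcal S}(h)|-r_m-r_k .
$$

Now pass to the supremum over $h$ as after (4). ∎

**Proof of Theorem 5 (optimization guarantee).** Put $a=\frac1N\sum_i\epsilon_i(h)\ge0$ and fix $h'\in\Gamma$. The error of $h'$ on any mixture is a weighted average of the numbers $\epsilon_i(h')$, so it lies in the interval

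$$
J=\big[\min_i\epsilon_i(h'),\ \max_i\epsilon_i(h')\big].
$$

By (3), $J$ has length at most $\eta-a\le\eta$, which gives the first claim. The interval also contains $\frac1N\sum_i\epsilon_i(h')$, and this is at most $a+L_\ell L_\theta\rho$ by the Lipschitz assumptions. So every point of $J$ is at most

$$
(a+L_\ell L_\theta\rho)+(\eta-a)=\eta+L_\ell L_\theta\rho. \qquad ∎
$$

## B Additional theoretical results

Nothing in this appendix is needed for the proofs above.

### B.1 Necessity of the source complexity

**Example 6 (the coefficient 2 is optimal).** Take the 0-1 loss with $\mathcal X=[0,2]$ and $\mathcal Y=\{-1,1\}$. Under $\mathcal S$, let $x$ be uniform on $[0,1]$ and $y=1$. Let $\mathcal T$ be the point mass at $(2,1)$. The class $\Gamma$ consists of $h_0\equiv-1$ and, for each finite $A\subset[0,1]$, the classifier $h_A$ that predicts $1$ exactly on $A\cup\{2\}$.

Every classifier has source error $1$, while $\mathrm{exc}_{\mathcal T}(h_0)=1$ and $\mathrm{exc}_{\mathcal T}(h_A)=0$. Thus $\mathtt T_\Gamma(\mathcal S\|\mathcal T)=1$.

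On the samples, $\widehat{\mathcal T}=\mathcal T$ and some $h_A$ has zero empirical source error. Thus $\mathrm{exc}_{\widehat{\mathcal S}}(h_0)=1$ and $\mathtt T_\Gamma(\widehat{\mathcal S}\|\widehat{\mathcal T})=0$.

Almost surely the source points are distinct, so every loss pattern on them is realized and $\mathfrak R_m^{\mathcal S}=1/2$. The estimation error therefore equals $2\mathfrak R_m^{\mathcal S}$ for all $m$ and $k$. Since $r_m,r_k\to0$, inequality (2) fails with any smaller coefficient.

### B.2 Comparison with total variation

Proposition 7 of [13] compares the realizable measure with total variation for two labels, through a case analysis on signs of density differences. It too has a short proof, which works for $K$ labels.

We keep the conventions used there. The loss is 0-1, and $d_{\rm TV}(\mathcal S,\mathcal T)$ is the total mass of $|\mathcal S-\mathcal T|$. The class $\mathcal H_t$ consists of all measurable classifiers. As in the proof in [13], these may abstain, and abstaining counts as an error.

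**Proposition 7 (equivalence with total variation).** *If $|\mathcal Y|=K$, then for any $\Gamma\subseteq\mathcal H_t$,*

$$
2\,\mathtt T^{\mathtt r}_\Gamma(\mathcal S,\mathcal T)\le d_{\rm TV}(\mathcal S,\mathcal T)\le 2K\,\mathtt T^{\mathtt r}_{\mathcal H_t}(\mathcal S,\mathcal T).
$$

**Proof.** Let $\mu=\mathcal S-\mathcal T$. Since $\mu$ has total mass zero, $\frac12d_{\rm TV}(\mathcal S,\mathcal T)=\sup_E|\mu(E)|$ over measurable sets $E$. Also

$$
\epsilon_{\mathcal T}(h)-\epsilon_{\mathcal S}(h)=\mu\{(x,y):h(x)=y\},
$$

which gives the left inequality.

For the right one, split any $E$ into its $K$ slices $E_y\times\{y\}$. Each slice is exactly the set on which one classifier is correct, namely the one that predicts $y$ on $E_y$ and abstains elsewhere. Hence $|\mu(E)|\le K\,\mathtt T^{\mathtt r}_{\mathcal H_t}(\mathcal S,\mathcal T)$. ∎
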